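# Polynomial-Size Lyapunov Certificates via Weakly Nonlinear Quadratization for Dissipative Systems of Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratization writes a polynomial system exactly as the restriction of a quadratic system. One Lyapunov equation and one matrix norm then give an invariant ellipsoid. We ask how much of the region of attraction such ellipsoids can reach, and in what lifted dimension.

We treat systems of fixed degree with a Hurwitz Jacobian at the equilibrium, and we allow arbitrary polynomials as auxiliary variables. Consider all initial states whose trajectories stay in a given ball and decay at a given exponential rate after a settling time. We construct one exact quadratization whose nonlinearity, relative to its linear dissipation, is below any prescribed tolerance $\varepsilon$ on this entire set. Its dimension is polynomial in the state dimension, the normalized settling time, the stiffness ratio, the overshoot of the linearization, and $\log(1/\varepsilon)$. The closed-form ellipsoid with identity Lyapunov weight covers the set without any optimization. In particular, every compact subset of the region of attraction is certified by some quadratization, in which it also satisfies the weak-nonlinearity condition of Carleman linearization.

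Nonmonomial variables are necessary for the size bound. For an explicit family of cubic systems our certificates have polynomial dimension, whereas monomial lifts and monomial sum-of-squares bases need exponential size to cover the same set. The results are asymptotic, and the constants are not optimized.

## 1. Introduction

An initial state belongs to the region of attraction (ROA) of a stable equilibrium if its trajectory converges to that equilibrium. For polynomial vector fields, inner approximations of the ROA are usually certified by sum-of-squares (SOS) programming [18], whose monomial bases grow combinatorially. Quadratization offers another route. One appends polynomial variables so that the enlarged state satisfies $\dot w=Aw+H(w\otimes w)$ exactly [4, 7]. If $A$ is Hurwitz, a closed formula gives an invariant ellipsoid [14], and its preimage lies in the ROA.

Cai and Pogudin [5] proved that $A$ can be made Hurwitz whenever the original Jacobian is. This certifies some neighborhood of the equilibrium, with no guarantee on its size. Cai and Zardini [6] enlarge that neighborhood by optimizing stabilizer gains and the representation of $H$ for a fixed monomial lift. Their experiments suggest an advantage over SOS methods on some structured systems, but they leave an asymptotic advantage unproved. Two questions underlie this approach. Can lifted ellipsoids exhaust the ROA? Can they do so without the combinatorial growth that the lift was meant to avoid?

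Existing converse theorems do not answer these questions. SOS inner approximations converge under suitable hypotheses [12, 13], but they use full polynomial bases. Peet and Papachristodoulou [19] construct SOS Lyapunov functions from piecewise Picard iterates, with degree exponential in a Lipschitz-to-decay ratio. Zhao, Zhao, and Gan [21] recently showed that this exponential degree is unavoidable. Neural Lyapunov functions of polynomial size are known under compositional assumptions [10]. Koopman coordinates linearize the dynamics on the whole basin [15], but they are generally not polynomial.

A related restriction appears in Carleman linearization. The standard error bounds for dissipative quadratic systems assume that the ratio of nonlinearity to dissipation is below one [8, 17]. Jennings et al. [11] allow any quadratic Lyapunov metric in this ratio. The resulting criterion still confines the initial state to an ellipsoid in the given coordinates.

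**Contributions and organization.** For fixed degree and a Hurwitz Jacobian, Theorem 3.2 constructs an exact polynomial lift that makes this ratio arbitrarily small on all states with a prescribed decay envelope. The dimension is polynomial in the state dimension and in the dynamical parameters of Section 2.2. No sparsity or nonresonance is assumed. Corollary 3.3 deduces that the closed-form ellipsoid covers all these states. Theorem 5.1 shows that certificates built from monomials can require exponential size for the same task.

As in [19], the construction starts from a polynomial approximation of the flow. The main difficulty is exactness: the approximation errors need differential equations of their own, and these must be quadratic, stable, and weakly nonlinear even off the lifting manifold. We close these equations with polynomially many variables. Several classical tools enter:

- the shift dynamics of trajectory observables, as in delay-coordinate Koopman methods [1];
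- Newton doubling for power series solutions [2, 3];
- the upwind discontinuous Galerkin operator [16];
- derivatives between the gates of an arithmetic circuit, as in [20].

Section 2 gives the background, Section 3 states the main results, and Section 4 constructs the lift. Section 5 compares it with monomial certificates. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. An *array* is a finite list of polynomials in the state $x$. Its norm at a point is the Euclidean norm of its values. For an array $y$, we put $\hat y:=y-y|_{x=0}$. The truncation of a power series after degree $k$ is written $[\,\cdot\,]_k$. A polynomial in auxiliary time variables is identified with its array of coefficients.

### 2.2. Polynomial systems and settling sets

Let $d\ge2$ and consider

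$$\dot x=p(x)=\sum_{i=1}^d A_i\,x^{\otimes i},\qquad x\in\mathbb R^n. \tag{2.1}$$

We write $\varphi_t$ for the flow, $\mathcal R$ for the ROA of the origin, and $\mathcal L=p\cdot\nabla$ for the Lie derivative.

**Assumption 2.1 (dissipativity).** There are $a>0$ and $\kappa\ge1$ such that $\|e^{tA_1}\|\le\kappa e^{-at}$ for all $t\ge0$.

If $A_1$ is Hurwitz with stability margin $\alpha_p$, the assumption holds for every $a\in(0,\alpha_p)$ and a suitable overshoot $\kappa$.

**Definition 2.2 (settling set).** For $R>0$ and $T\ge0$, let

$$\Omega(R,T):=\bigl\{x:\ \|\varphi_t(x)\|\le R\min\{1,e^{-a(t-T)}\}\ \text{ for all }t\ge0\bigr\}.$$

The associated *rate scale* and *stiffness ratio* are

$$\ell:=\sum_{i=1}^dR^{i-1}\|A_i\|,\qquad \chi:=\ell/a\ge1 .$$

The set $\Omega(R,T)$ is positively invariant and contained in $\mathcal R$. If $a<\alpha_p$, every compact subset of $\mathcal R$ lies in some $\Omega(R,T)$. Indeed, a small invariant neighborhood of the origin decays at rate $a$, and a compact subset of $\mathcal R$ enters that neighborhood in a uniform finite time.

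### 2.3. Quadratization

**Definition 2.3.** A *quadratization* of (2.1) of dimension $N$ consists of a polynomial map $\Phi(x)=(x,g(x))\in\mathbb R^N$ with $\Phi(0)=0$ and matrices $A$, $H$ such that

$$\mathcal L\Phi=A\Phi+H(\Phi\otimes\Phi)\qquad\text{identically on }\mathbb R^n. \tag{2.2}$$

It is *monomial* if all entries of $g$ are monomials.

### 2.4. Ellipsoidal Lyapunov certificates

Suppose that $A$ is Hurwitz, and let $P$ solve $A^\top P+PA=-I_N$. With $1/0:=\infty$, put

$$V:=\Phi^\top P\Phi,\qquad \mathcal S(\rho):=\{x:V(x)\le\rho^2\},\qquad \rho_{\rm an}:=\frac1{2\|H\|\sqrt{\|P\|}} .$$

**Proposition 2.4 ([14, Prop. 3.1]; see also [6]).** *For $0<\rho<\rho_{\rm an}$, the set $\mathcal S(\rho)$ is compact, positively invariant, and contained in $\mathcal R$. On this set, $\mathcal LV\le-(1-\rho/\rho_{\rm an})\|x\|^2$.*

*Proof.* By (2.2), $\mathcal LV=-\|\Phi\|^2+2\Phi^\top PH(\Phi\otimes\Phi)$. The last term is at most $\sqrt V\,\|\Phi\|^2/\rho_{\rm an}$. Since $\|\Phi(x)\|\ge\|x\|$, Lyapunov's theorem applies. ∎

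## 3. Problem formulation and main results

### 3.1. The lift as a design variable

**Problem 3.1.** Given (2.1), $R$, and $T$, find a quadratization of small dimension and a level $\rho<\rho_{\rm an}$ such that $\Omega(R,T)\subseteq\mathcal S(\rho)$.

Rescaling the lift does not solve this problem, since it leaves $\|H\|\,\|\Phi(x)\|$ unchanged. The following theorem makes that product arbitrarily small.

**Theorem 3.2 (weakly nonlinear quadratization).** *Fix $d\ge2$ and $\vartheta\in(0,1)$. There is a constant $C=C(d,\vartheta)$ with the following property. Let (2.1) satisfy Assumption 2.1, and let $R>0$, $T\ge0$, and $\varepsilon\in(0,1)$. Then there are a quadratization $(\Phi,A,H)$ of dimension*

$$N\le C\,n^{4(d-1)}\,\chi^4\,\bigl(\kappa(\ell T+\chi)+\log(n/\varepsilon)\bigr)^6 \tag{3.1}$$

*and a number $\bar r\ge R$ such that*

$$A+A^\top\preceq-2\vartheta aI_N,\qquad \sup_{\Omega(R,T)}\|\Phi\|\le\bar r,\qquad \|H\|_F\,\bar r^{\,2}\le\varepsilon aR. \tag{3.2}$$

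*The map $\Phi$ can be evaluated with a number of real arithmetic operations polynomial in the right-hand side of (3.1).*

*Proof.* See Section 4.6. ∎

The rate $\vartheta a$ can be taken arbitrarily close to $\alpha_p$. No lift has a larger margin, because (2.2) gives $A\,D\Phi(0)=D\Phi(0)A_1$.

### 3.2. The certified set

**Corollary 3.3 (completeness in polynomial dimension).** *Under Assumption 2.1, take $\vartheta=1/2$ and $\varepsilon=1/4$ in Theorem 3.2, and put $\rho:=\bar r\sqrt{\|P\|}$. Then $\rho\le\rho_{\rm an}/2$ and*

$$\Omega(R,T)\subseteq\mathcal S(\rho)\subseteq\mathcal R .$$

*In particular, if $A_1$ is Hurwitz, every compact subset of $\mathcal R$ lies in the certified set of some quadratization.*

*Proof.* Since $\|e^{tA}\|\le e^{-at/2}$, we have $\|P\|\le1/a$. Hence $\rho/\rho_{\rm an}=2\|H\|\|P\|\bar r\le1/2$. On $\Omega(R,T)$ we have $V\le\|P\|\bar r^2=\rho^2$. Proposition 2.4 completes the proof. ∎

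**Remark 3.4 (the gauge certificate).** The gauge-optimized threshold $\rho^\star$ of [6] certifies the same set. By [6, App. B.7], the gauge realizes every family of symmetric blocks that represents the cubic form $2w^\top PH(w\otimes w)$. Take as blocks twice the reshaped and symmetrized rows of $PH$, and bound the spectral norm by the Frobenius norm. This gives $\rho^\star\ge1/(2\|H\|_F\sqrt{\|P\|})\ge2\rho$.

**Example 3.5 (a basin of known area).** The benchmark `shear-cubic-a1` of [6] is the image of

$$\dot z=(\|z\|^2-1)z+(-z_2,z_1)$$

under the area-preserving map $x=(z_1,z_2+z_1^2)$. Its ROA has area $\pi$, and the optimized monomial lift in [6] certifies area $0.63$.

If $\|z(0)\|^2\le1-\gamma$, then $\|z(t)\|^2\le\min\{1,e^{-2t}/\gamma\}$ and $\|x(t)\|\le2\|z(t)\|$. These states lie in $\Omega(2,\tfrac12\log(1/\gamma))$ with $a=\kappa=1$. Corollary 3.3 therefore certifies area at least $(1-\gamma)\pi$ in dimension $O(\log^6(1/\gamma))$ as $\gamma\to0$.

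### 3.3. Weak nonlinearity

Let $\mu(A)$ be the largest eigenvalue of $(A+A^\top)/2$. The criterion for Carleman convergence recalled in [11, Eq. (1.10)] is $\mu(A)<0$ and $\|H\|\|w(0)\|/|\mu(A)|<1$.

**Corollary 3.6.** *For the quadratization of Theorem 3.2 and every $x\in\Omega(R,T)$,*

$$\frac{\|H\|\,\|\Phi(x)\|}{|\mu(A)|}\le\frac\varepsilon\vartheta,\qquad \sup_{t\ge0}\bigl\|\varphi_t(x)-[\,I_n\ \ 0\,]\,e^{tA}\Phi(x)\bigr\|\le\frac{\varepsilon R}\vartheta .$$

*Proof.* The first bound follows from (3.2). For the second, use the invariance of $\Omega(R,T)$ and variation of constants. The error is at most $\int_0^\infty e^{-\vartheta as}\|H\|\bar r^2\,ds$. ∎

## 4. Constructing the lift

The lift stores a high-order approximation of the future trajectory and of its variational matrices. The flow acts on these data almost as a shift, which is linear and dissipative in an exponentially weighted norm. We show that the discrepancy is *exactly* a tiny multiple of a polynomial of bounded degree in the stored data. A final enlargement makes the equations quadratic.

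### 4.1. Normalization and parameters

**Lemma 4.1.** *It suffices to prove Theorem 3.2 for $d=2$, $R=1$, and $\ell\le1$, with $\ell T$ and $\chi$ in (3.1) replaced by $T$ and $1/a$.*

*Proof.* Put $y=x/R$ and $X=d^{-1/2}(y,y^{\otimes2},\dots,y^{\otimes(d-1)})$. This vector has at most $dn^{d-1}$ entries, and $\|X\|\le\|y\|$ when $\|y\|\le1$.

Every power $y^{\otimes i}$ with $2\le i\le2d-2$ is a subvector of $d\,X\otimes X$. The expressions $\mathcal Ly-A_1y$ and $\mathcal L(y^{\otimes j})+ay^{\otimes j}$, for $2\le j\le d-1$, are linear in these powers. Thus $X$ satisfies a quadratic system with linear part $A_1\oplus(-aI)$, whose two coefficient norms sum to at most $C_d\ell$. This system satisfies Assumption 2.1 with the same $a$ and $\kappa$.

Multiply time by $C_d\ell$ and apply the normalized statement with tolerance $\varepsilon/\sqrt d$. Compose the resulting lift with $x\mapsto X$, multiply it by $\sqrt d\,R$, and restore the time scale. This gives (3.1) and (3.2). ∎

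In the rest of Section 4 and in the appendices we use this normalization and write $\Omega=\Omega(1,T)$. Thus $a\le1$ and

$$p(y)=A_1y+B(y,y),\qquad Dp(y)=A_1+B_y,\qquad B_y:=2B(y,\cdot),$$

where $B$ is symmetric and bilinear. Set

$$\sigma:=\tfrac14(1-\vartheta)a,\qquad \alpha:=a-2\sigma,\qquad \beta:=a-\sigma .$$

Then $\alpha<\beta<a\le2\alpha$.

The construction has a step size $h$, an order $k$, and a number of steps $J$. They are subject to

$$0<h\le h_0,\qquad k\ge\kappa(T+1/a)+\log n,\qquad k\le J\le2^k,\qquad 1/h\le2^k. \tag{4.1}$$

The constant $h_0<1$ depends only on $\vartheta$ and is fixed in Lemma 4.3. Put $t_j:=jh$ and $\nu:=n^2kJ^2$.

*The letter $C$ denotes constants that depend only on $\vartheta$. In particular, they do not depend on $h$ or $J$.* By (4.1), any fixed power of $n$, $k$, $J$, $\kappa$, $1/a$, or $1/h$ is at most $C^k$.

### 4.2. Programs and tame arrays

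**Definition 4.2.** A *program* of depth $q$ is a map $F(u)=F_0+F_1v$, where

$$v=(v^0,\dots,v^q),\qquad v^0=u,\qquad v^i=b^i(v,v)\quad(1\le i\le q),$$

and each $b^i$ is a symmetric bilinear map that reads only the blocks $0,\dots,i-1$. Its *width* is $\dim v$. Its *bound* is the largest absolute value of a coefficient of $F_0$, $F_1$, or some $b^i$.

An array $y$ with at most $C\nu$ entries is *tame over* an array $u$ if $y=F(u)$ identically in $x$, for a program of depth at most $C$, width at most $C\nu$, and bound at most $C^k$. We write $\mathcal T(u)$ for any such array.

We use the following rules a bounded number of times, increasing $C$ as needed.

- **(T1)** Tameness is transitive. It is preserved by affine and bilinear maps with coefficients at most $C^k$ and at most $C\nu$ outputs. Indeed, a bilinear function of affine functions of $v$ requires one new block.
- **(T2)** If $F$ obeys the above bounds, so does $(u,u')\mapsto DF(u)u'$, by the product rule.
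- **(T3)** At any point where $\|u\|\le C^k$, we also have $\|\mathcal T(u)\|\le C^k$.
- **(T4)** If $F(0)=0$ and $0<\epsilon\le1$, then $u\mapsto F(\epsilon u)/\epsilon$ obeys the same bounds as $F$. It is obtained by multiplying every $b^i$ by $\epsilon$.

A statement about an indexed family refers to the whole family as one array.

### 4.3. Trajectory coordinates

Let $\xi(s;y)$ be the Taylor series of $\varphi_s(y)$, and put $Y=\partial_y\xi$ and $Z=Y^{-1}$. The triple $\zeta=(\xi,Y,Z)$ solves the quadratic system

$$\partial_s\zeta=f(\zeta):=\bigl(p(\xi),\ Dp(\xi)Y,\ -Z\,Dp(\xi)\bigr),\qquad \zeta(0;y)=(y,I,I). \tag{4.2}$$

Its coefficients are polynomials in $y$. Define the truncated series and the Taylor step by

$$\bar\zeta(y):=[\zeta(\cdot\,;y)]_k,\qquad \psi(y):=[\xi(\cdot\,;y)]_k(h).$$

Starting from $x_0=x$, set $x_{j+1}:=\psi(x_j)$. For $0\le i\le j\le J$, define

$$\zeta_j=(\xi_j,Y_j,Z_j):=\bar\zeta(x_j),\qquad S_j:=D\psi(x_j)=Y_j(h),\qquad W_{ji}:=S_{j-1}\cdots S_i,$$

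with $W_{jj}=I$. At $x=0$, every $S_j$ equals $S:=[e^{sA_1}]_k(h)$. We collect these data in two arrays:

$$c:=\bigl((\hat\zeta_j)_j,\ (\hat W_{ji})_{i<j}\bigr),\qquad c':=\bigl(c,\ (e^{\alpha t_j}\xi_j)_j\bigr).$$

The evolution of the data over one step is described by the *cell polynomials*

$$G_j(t):=\bigl[\bar\zeta(\xi(t;x_j))\bigr]_k,\qquad U_{ji}(t):=\bigl[Y_j(t)W_{ji}Z_i(t)\bigr]_k, \tag{4.3}$$

where the truncation is in $t$. They satisfy $G_j(0)=\zeta_j$ and $U_{ji}(0)=W_{ji}$. At $x=0$ they are constant in $t$, with values $\bar\zeta(0)$ and $S^{j-i}$. Finally, for $j<J$ define the jumps

$$\Delta_j:=G_{j+1}(0)-G_j(h),\qquad \delta:=h^{-k/2}(\Delta_j)_j. \tag{4.4}$$

**Lemma 4.3 (size on the settling set).** *If $h_0$ is small enough, then $\|S^j\|\le\kappa e^{-\beta t_j}$ for all $j\ge0$. Moreover, $\|c'\|\le C^k$ and $\|\delta\|\le C^k$ on $\Omega$.*

*Proof.* See Appendix A. ∎

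The next two lemmas assert polynomial identities on all of $\mathbb R^n$.

**Lemma 4.4 (transport identities).** *Under (4.1):*

1. $\mathcal LG_j=\partial_tG_j+t^k\mathcal T(c)+h^k\mathcal T(c)$, *and the same holds for* $U_{ji}$.
2. $U_{j+1,i+1}(0)-U_{ji}(h)=h^k\mathcal T(c)$ *for* $j<J$.
3. $\delta=h^{k/2}\mathcal T(c,\delta)$ *and* $\mathcal L\delta=h^{k/2}\mathcal T(c,\delta)$.

*Proof.* See Appendix B.2. ∎

**Lemma 4.5 (improved decay rate).** *The arrays $(e^{\beta t_j}\hat G_j)_j$ and $(e^{\beta t_j}\hat U_{ji})_{i<j}$ are tame over $c'$.*

*Proof.* See Appendix B.3. ∎

The array $c'$ carries only the weight $e^{\alpha t_j}$. The gain from $\alpha$ to $\beta$ is what allows the stored trajectory to end at step $J$.

### 4.4. A dissipative linear part

Group the centered cell polynomials into *chains*. One chain is $(\hat G_j)_{0\le j\le J}$. For each lag $1\le l\le J$, another is $(\hat U_{j,j-l})_{l\le j\le J}$.

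On polynomials of degree at most $k$ in $t$, use the inner product

$$\langle q_1,q_2\rangle_h=\frac1h\int_0^he^{2\alpha t}q_1(t)q_2(t)\,dt .$$

Let $\lambda$ be the polynomial in this space that represents the functional $q_1\mapsto h^{-1}e^{2\alpha h}q_1(h)$. On lists $z=(z_j)_{j_0\le j\le J}$ of vector-valued polynomials, put $\|z\|^2=\sum_je^{2\alpha t_j}\|z_j\|_h^2$ and define the upwind operator

$$(\mathcal Dz)_j:=\partial_tz_j+\lambda(t)\bigl(z_{j+1}(0)-z_j(h)\bigr),\qquad z_{J+1}:=0 .$$

Integration by parts gives

$$2\langle z,\mathcal Dz\rangle=-2\alpha\|z\|^2-\frac{e^{2\alpha t_{j_0}}}h\|z_{j_0}(0)\|^2-\sum_{j=j_0}^J\frac{e^{2\alpha t_{j+1}}}h\|z_{j+1}(0)-z_j(h)\|^2. \tag{4.5}$$

From now on, $z$ denotes all chains in orthonormal coordinates. That is, each $z_j$ is expanded in an orthonormal basis for $\langle\cdot,\cdot\rangle_h$ and multiplied by $e^{\alpha t_j}$. Put

$$u:=(z,\delta),\qquad E:=\mathcal D\oplus(-\alpha I),\qquad \eta:=h^{k/2}e^{\alpha t_J}+e^{-\sigma t_J}.$$

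**Proposition 4.6 (exact, almost linear dynamics).** *The array $u$ has at most $C\nu$ entries, vanishes at $x=0$, and satisfies*

$$\mathcal Lu=Eu+\eta\,\mathcal T(u),\qquad E+E^\top\preceq-2\alpha I,\qquad \|E\|\le C^k,\qquad \sup_\Omega\|u\|\le C^k .$$

*Both $x$ and $p(x)$ are linear functions of $u$ with coefficients at most $C^k$.*

*Proof.* The $G$-chain has $O(n^2k^2J)$ entries, and the $U$-chains together have $O(n^2kJ^2)$. The values of (4.3) at $x=0$ show that $\delta$ vanishes there. Dissipativity of $E$ follows from (4.5).

The shifted Legendre polynomials of degree at most $k$ have coefficients at most $C^k$, and $1\le e^{2\alpha t}\le e^2$ on $[0,h]$. Hence $\|\cdot\|_h$ is equivalent, within a factor $C^k$, to the coefficient norm in the basis $(t/h)^i$. It follows that $\lambda$, $\mathcal D$, and evaluation at $t=0$ have norm at most $C^k$.

Evaluation at $t=0$ therefore expresses $c'$ as a linear function of $z$ with coefficients at most $C^k$. This includes $x$ and $p(x)$, which are the first two coefficients of $\xi_0$. Also, $\|t^i\|_h\le e\,h^i$. Passing to the orthonormal basis thus preserves tameness and turns a factor $t^k$ into a factor $h^k$. By Lemma 4.5, $z$ is tame over $c'$. Lemma 4.3 and (T3) now bound $u$ on $\Omega$.

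It remains to compute the residual. The constant removed by centering is the same along each chain, so it affects neither derivatives nor interior jumps. Before multiplication by $e^{\alpha t_j}$, Lemma 4.4 and (4.4) give

$$\mathcal Lz_j-(\mathcal Dz)_j=h^{k/2}\mathcal T(c,\delta)+\mathbf 1_{\{j=J\}}\,\lambda\,z_J(h).$$

By Lemma 4.5, $z_J(h)=e^{-\beta t_J}\mathcal T(c')$. After weighting, the two terms have prefactors at most $h^{k/2}e^{\alpha t_J}$ and $e^{-\sigma t_J}$. Finally, Lemma 4.4(3) gives $\mathcal L\delta+\alpha\delta=h^{k/2}\mathcal T(u)$. ∎

### 4.5. Exact quadratic closure

The perturbation in Proposition 4.6 has bounded degree, but it need not be quadratic. The next result makes it quadratic at the cost of squaring the dimension.

**Proposition 4.7 (closure).** *Let $u$ be an array with $u(0)=0$ and*

$$\mathcal Lu=Eu+\eta F(u),\qquad E+E^\top\preceq-2\alpha I,\qquad 0<\alpha,\eta\le1,$$

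*where $F$ is a program of depth at most $q$ and width $\nu_0$. Suppose that $x$ and $p(x)$ are linear functions of $u$. Let $\Gamma\ge\max\{2,\nu_0\}$ bound their coefficients, the coefficients of the program, $\|E\|$, and $\sup_\Omega\|u\|$.*

*Then there are a quadratization of dimension at most $6\nu_0^2$ and a number $\bar r\ge1$ such that*

$$A+A^\top\preceq(\omega-2\alpha)I,\qquad \sup_\Omega\|\Phi\|\le\bar r,\qquad \|H\|_F\,\bar r^{\,2}\le\omega,$$

*where $\omega:=\Gamma^{C_q}\eta^{1/C_q}$ and $C_q$ depends only on $q$.*

*Proof.* See Appendix C. ∎

### 4.6. Choice of parameters

*Proof of Theorem 3.2.* Suppose that (4.1) holds and $\eta\le1$. Propositions 4.6 and 4.7 give a quadratization with $N\le C\nu^2$ and

$$\omega\le e^{C_1k}\eta^{1/C_1},$$

where $C_1\ge1$ depends only on $\vartheta$. Put $C_2:=C_1(C_1+1)+1$ and

$$J:=\lceil C_2k/(\sigma h)\rceil .$$

Then $e^{-\sigma t_J}\le e^{-C_2k}$ and $\alpha t_J\le4C_2k/(1-\vartheta)+1$. We can therefore fix $h\le h_0$, depending only on $\vartheta$, so that $h^{k/2}e^{\alpha t_J}\le e^{-C_2k}$ for every $k\ge1$. This yields $\eta\le2e^{-C_2k}\le e^{-(C_2-1)k}$, and hence $\omega\le e^{-k}$.

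Now take

$$k:=\bigl\lceil C_3\bigl(\kappa(T+1/a)+\log(n/\varepsilon)\bigr)\bigr\rceil .$$

We have $k\le J\le Ck/a\le Ck^2$. For $C_3$ large enough in terms of $\vartheta$, all conditions in (4.1) hold and $e^{-k}\le\min\{4\sigma,\varepsilon a\}$. Since $4\sigma-2\alpha=-2\vartheta a$, we obtain (3.2). The dimension satisfies

$$N\le Cn^4k^2J^4\le Cn^4a^{-4}k^6,$$

which is the bound required by Lemma 4.1.

To evaluate $\Phi$, compute $c$ by the Taylor recursion for (4.2) and by matrix products. All other coordinates follow from $c$ by boundedly many affine and bilinear maps in dimension at most $C\nu^2$. The cost is polynomial in $\nu$. ∎

## 5. Comparison with monomial lifts and direct SOS

### 5.1. An exponential separation in the state dimension

For $m\ge3$, consider the cubic system in the $n=3m+2$ variables $u,v\in\mathbb R^m$, $y_0,\dots,y_m$, and $z$:

$$\begin{aligned}
&\dot u=-u,\qquad \dot v=-v,\qquad \dot y_0=-y_0,\\
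&\dot y_i=-(2i+1)y_i+2e\,i\,(y_0^2-2u_iv_i)\,y_{i-1}\qquad(1\le i\le m),\\
&\dot z=-z+z^2+6(m+1)\,y_0y_m .
\end{aligned} \tag{5.1}$$

Assumption 2.1 holds with $a=\kappa=1$. Let $\Omega_m:=\Omega(7(m+1),0)$. Call a function *separable* if it is a product of functions of single coordinates. Monomials and tensor-product Chebyshev polynomials are examples.

**Theorem 5.1 (exponential separation).** *For the system (5.1):*

1. *Some quadratization of dimension $m^{O(1)}$ certifies a set containing $\Omega_m$.*
2. *Let $\Psi$ be a vector of $N$ separable functions and let $P$ be any real matrix. If $\Omega_m\subseteq\{\Psi^\top P\Psi\le\gamma\}\subseteq\mathcal R$ for some $\gamma$, then $N\ge2^{m/4}$.*

Part 2 applies to every monomial lift, whatever its extension, gains, gauge, and Lyapunov weight. It also applies to every SOS Lyapunov function in a monomial basis, dense or sparse, whose full sublevel set is the certified set.

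*Proof.* For these data, $\ell$ is polynomial in $m$. Part 1 follows from Corollary 3.3.

For part 2, take initial values $u,v\in\{0,1\}^m$ and $y_0=1$, with all other coordinates zero. Induction on $i$ gives

$$y_i(t)=(-1)^{u_1v_1+\dots+u_iv_i}\,(2te^{1-2t})^i\,e^{-t},$$

where the exponent uses the initial values. In particular, $|y_i(t)|\le e^{-t}$.

If $u\cdot v$ is odd, the forcing in the $z$-equation lies in $[-6(m+1)e^{-2t},0]$. Comparison gives $-6(m+1)e^{-t}\le z(t)\le0$. The initial state therefore belongs to $\Omega_m$.

If $u\cdot v$ is even, the forcing is nonnegative. Unless the solution has already blown up,

$$z(\tfrac12)\ge\frac{6(m+1)}e\int_0^{1/2}(2t)^m\,dt=\frac3e>1 .$$

The inequality $\dot z\ge z^2-z$ then forces blow-up. The initial state is outside $\mathcal R$.

Choose $\gamma'>\gamma$ sufficiently close to $\gamma$. The values of $\Psi^\top P\Psi-\gamma'$ at these states form a $2^m\times2^m$ matrix with nonzero entries of sign $(-1)^{u\cdot v}$. Each product $\Psi_i\Psi_j$ contributes a matrix of rank at most one, so the total rank is at most $N(N+1)/2+1$.

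Forster's theorem [9] states that a real $q\times q$ matrix with sign pattern $\Sigma\in\{\pm1\}^{q\times q}$ has rank at least $q/\|\Sigma\|$. Here $\Sigma$ is a Hadamard matrix, so $\|\Sigma\|=2^{m/2}$. Thus $N(N+1)/2+1\ge2^{m/2}$. Since $m\ge3$, this forces $N\ge2$, and then $N^2\ge2^{m/2}$. ∎

### 5.2. Dependence on the stiffness ratio

Fix $n$, $d$, and $K\ge1$. Consider systems that satisfy

$$\|\varphi_t(x)\|\le Ke^{-at}\|x\|,\qquad \|Dp(x)\|\le\chi_0a$$

for all $t\ge0$ and all $x$ in a ball of radius $R_0$ about the origin. For $K>1$, $n\ge8$, and $d\ge103$, some of these systems admit no strict polynomial Lyapunov function on the ball of degree below $e^{c_K\chi_0}$, where $c_K>0$ and $\chi_0$ is large [21, Thm. 2].

**Corollary 5.2.** *For fixed $n$, $d$, and $K$, every system in this class has a quadratization of dimension $O(\chi_0^{10})$ whose certified set contains the ball.*

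*Proof.* Differentiating the decay estimate at $x=0$ gives Assumption 2.1 with $\kappa=K$. The ball lies in $\Omega(KR_0,0)$. Choose the matrices $A_i$ symmetric in their tensor factors. After rescaling to the unit ball, equivalence of norms on polynomial fields of fixed dimension and degree gives $\chi=O(\chi_0)$. Now apply Corollary 3.3. ∎

Exponential degree thus does not force exponential certificate size. The function $V$ is a sum of polynomially many squares, each of which may have very high degree but is cheap to evaluate.

## 6. Conclusion and Future Work

For polynomial systems of fixed degree with a Hurwitz Jacobian, quadratization followed by a closed-form ellipsoid exhausts the ROA. The dimension needed to cover a settling set is polynomial in $n$, $\ell T$, $\chi$, and $\kappa$. The same construction makes the lifted system arbitrarily weakly nonlinear on that set. Monomial lifts and monomial SOS bases cannot achieve this size bound in general.

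The result has three limits. First, the constants and exponents are far too large for direct numerical use. Second, the construction prescribes the lift and its off-manifold extension, so it gives no guarantee for a gain search on a previously chosen lift. Third, evaluating $\Phi$ involves integrating the trajectory numerically. The lift therefore gives no speedup for simulation, and it does not decide whether a prescribed set lies in the ROA.

The optimal exponents in (3.1) remain open. It would also be useful to combine low-order trajectory coordinates with the gain and gauge optimization of [6], and to extend the construction to systems with inputs.

## Appendix A. Estimates on the settling set

*Proof of Lemma 4.3.*

**One step.** For $y\in\mathbb C^n$ we have $\|p(y)\|\le\|y\|+\|y\|^2$ and $\|Dp(y)\|\le1+2\|y\|$. Hence there is an absolute $r_0\in(0,1]$ such that $\zeta(s;y)$ is holomorphic for $|s|\le r_0$ and $\|y\|\le4$, with $\|\xi-y\|\le1$ and $\|Y\|,\|Z\|\le2$.

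Take $h_0\le r_0/2$. For $\|y\|\le2$, Cauchy's estimates give $\|\psi(y)\|\le3$ and

$$\|\psi(y)-\varphi_h(y)\|\le(Ch)^{k+1},\qquad \|D\psi(y)-S\|\le Ch\|y\|. \tag{A.1}$$

The second bound follows from $\|D\psi-I\|\le Ch$ on $\|y\|\le4$ and the Schwarz lemma.

The map $\bar\zeta$ is bounded by $C^k$ on $\|y\|\le4$, so it is $C^k$-Lipschitz on $\|y\|\le3$. Suppose that $\|x_j\|\le2$. The polynomial $G_j$ is the Taylor polynomial of $t\mapsto\bar\zeta(\varphi_t(x_j))$, which is bounded by $C^k$ for $|t|\le r_0$. Thus both $G_j(h)$ and $\bar\zeta(\psi(x_j))$ lie within $C^kh^k$ of $\bar\zeta(\varphi_h(x_j))$. Consequently,

$$\|x_j\|\le2\quad\Longrightarrow\quad\|\hat\zeta_j\|\le C^k\|x_j\|,\qquad\|\Delta_j\|\le C^kh^k. \tag{A.2}$$

**An adapted norm.** Put $\|y\|_*:=\sup_{t\ge0}e^{at}\|e^{tA_1}y\|$. Then $\|y\|\le\|y\|_*\le\kappa\|y\|$, and the induced norm satisfies

$$\|S\|_*\le e^{-ah}+\kappa h^{k+1}.$$

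We have $e^{-\beta h}-e^{-ah}\ge\sigma h/e$ and $\kappa/\sigma\le Ck$. For small $h_0$ this gives $\|S\|_*\le e^{-\beta h}$, which proves the bound on $S^j$. By (A.1),

$$\|D\psi(y)\|_*\le\exp\bigl(-\beta h+C\kappa h\|y\|\bigr)\qquad(\|y\|\le2). \tag{A.3}$$

**Many steps.** Let $x\in\Omega$ and $y_j:=\varphi_{t_j}(x)$. The definition of $\Omega$ gives $h\sum_j\|y_j\|\le h+T+1/a$. Hence

$$\kappa h\sum_{j<J}\bigl(\|y_j\|+1/J\bigr)\le3k. \tag{A.4}$$

We claim that $\|x_j-y_j\|_*\le1/J$ for all $j\le J$. This holds for $j=0$. If it holds up to some $j<J$, then (A.1), (A.3), and (A.4) yield

$$\|x_{j+1}-y_{j+1}\|_*\le J\kappa\,(Ch)^{k+1}e^{3Ck}\le(C'h)^k,$$

where $C'$ does not depend on $h$. For $h_0\le1/(2C')$, this is at most $2^{-k}\le1/J$. The claim follows, and in particular $\|x_j\|\le2$.

Apply (A.3) on the segments from $0$ to the points $x_j$, and use (A.4) again. This gives

$$\|x_j\|\le C^ke^{-\beta t_j},\qquad \|W_{ji}\|\le C^k .$$

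Together with (A.2), these estimates bound $c'$ and $\delta$. ∎

## Appendix B. The polynomial identities

Every array in this appendix has either one step index and at most $Cn^2k^2$ entries per index, or two step indices and at most $Cn^2k$ entries per pair. Since $k\le J$, the size restriction in (T1) always holds.

### B.1. The linearized equation

Write $f(\zeta+v)=f(\zeta)+Df(\zeta)v+f_2(v)$, where $f_2$ is the quadratic part of $f$. For a triple of series $r=(r_1,r_2,r_3)$, define $\mathcal G(\zeta,r)=(v_1,v_2,v_3)$ by

$$v_1=Y\!\int_0^s\!Zr_1,\qquad v_2=Y\!\int_0^s\!Z\,(r_2+B_{v_1}Y),\qquad v_3=\Bigl(\int_0^s(r_3-ZB_{v_1})\,Y\Bigr)Z .$$

If $\zeta$ solves (4.2), differentiation shows that $v=\mathcal G(\zeta,r)$ is the unique series solution of

$$\partial_sv=Df(\zeta)v+r,\qquad v(0)=0 .$$

The formulas also make sense with $\bar\zeta$ in place of $\zeta$. They are linear in $r$ and use boundedly many bilinear operations. If $r=O(s^m)$, then

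$$\mathcal G(\zeta,r)=O(s^{m+1}),\qquad \mathcal G(\zeta,r)-\mathcal G(\bar\zeta,r)=O(s^{m+k+2}). \tag{B.1}$$

The tail $v=\zeta-\bar\zeta=O(s^{k+1})$ solves the linearized equation with source $f(\bar\zeta)-\partial_s\bar\zeta-f_2(v)$. Here $f(\bar\zeta)-\partial_s\bar\zeta=O(s^k)$ and $f_2(v)=O(s^{2k+2})$. Therefore (B.1) gives the Newton doubling formula

$$[\zeta]_{2k+1}=\bigl[\bar\zeta+\mathcal G\bigl(\bar\zeta,\,f(\bar\zeta)-\partial_s\bar\zeta\bigr)\bigr]_{2k+1}. \tag{B.2}$$

For a direction $y'\in\mathbb R^n$, put $\bar y'=(y',0,0)$. The series $(\partial_y\zeta)y'$ solves the homogeneous linearized equation with initial value $\bar y'$. Hence

$$D\bar\zeta(y)\,y'=\bar y'+\bigl[\mathcal G\bigl(\bar\zeta,\,Df(\bar\zeta)\bar y'\bigr)\bigr]_k. \tag{B.3}$$

Finally, the group law of the flow gives

$$\zeta\bigl(s;\xi(t;y)\bigr)=\bigl(\xi(s+t),\ Y(s+t)Z(t),\ Y(t)Z(s+t)\bigr), \tag{B.4}$$

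where the series on the right are based at $y$.

### B.2. Proof of the transport identities

*Proof of Lemma 4.4.* Unless stated otherwise, tame means tame over $c$. The arrays $\zeta_j$ and $W_{ji}$ are tame, because their values at $x=0$ are bounded by $C^k$. Write $y\equiv y'$ if $y-y'=h^k\mathcal T(c)$. For any tame polynomial $q(t)$ of degree at most $Ck$,

$$q(h)\equiv[q]_k(h). \tag{B.5}$$

**Step 1: the cell polynomials are tame.** This is clear for $U_{ji}$. The coefficients of (B.4) of degree at most $k$ in $s$ and at most $k+1$ in $t$ involve only $[\zeta]_{2k+1}$ and binomial coefficients bounded by $C^k$. By (B.2), they are computed from $\bar\zeta(y)$ by a program. In particular, $G_j$ is obtained by applying one program to $\zeta_j$, and $\Delta$ is tame.

**Step 2: the commutation defect.** Put

$$e_j:=\mathcal Lx_j-p(x_j),\qquad \tau_{j+1}:=S_jp(x_j)-p(x_{j+1}).$$

The identity $Y(s;y)p(y)=p(\xi(s;y))$ and (B.5) give

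$$S_jp(x_j)=[p(\xi_j)]_k(h)\equiv p(\xi_j(h))=p(x_{j+1}).$$

Thus $\tau\equiv0$. Since $e_0=0$ and $e_{j+1}=S_je_j+\tau_{j+1}$,

$$e_j=\sum_{i=1}^jW_{ji}\tau_i\equiv0. \tag{B.6}$$

The sum is a single bilinear operation. This is the reason for storing the matrices $W_{ji}$.

**Step 3: derivatives.** We have $\mathcal L\zeta_j=D\bar\zeta(x_j)(p(x_j)+e_j)$. By (B.3) and (B.6), the contribution of $e_j$ is $\equiv0$. The remaining contribution is the $t$-derivative of (B.4) at $t=0$, truncated in $s$. Hence

$$\begin{aligned}
\mathcal L\xi_j&\equiv[p(\xi_j)]_k,\\
\mathcal LY_j&\equiv[Dp(\xi_j)Y_j]_k-Y_j\,Dp(x_j),\\
\mathcal LZ_j&\equiv Dp(x_j)Z_j-[Z_j\,Dp(\xi_j)]_k .
\end{aligned} \tag{B.7}$$

Evaluating the second line at $h$ and using (B.5), we obtain $\mathcal LS_l\equiv Dp(x_{l+1})S_l-S_lDp(x_l)$ for $l<J$. Insert this in

$$\mathcal LW_{ji}=\sum_{l=i}^{j-1}W_{j,l+1}(\mathcal LS_l)W_{li}.$$

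The main terms telescope, and the error is formed by two bilinear operations. Therefore

$$\mathcal LW_{ji}\equiv Dp(x_j)W_{ji}-W_{ji}Dp(x_i). \tag{B.8}$$

In particular, $\mathcal Lc$ is tame. By (T2), the Lie derivative of every tame array is tame.

**Step 4: assertions (1) and (2).** By Step 1 and (T2), the contribution of $e_j$ to $\mathcal LG_j$ is $\equiv0$. Differentiating $\bar\zeta(\xi(t;y))$ in $y$ along $p(y)$ is the same as differentiating it in $t$. Thus

$$\mathcal LG_j\equiv\bigl[\partial_t\,\bar\zeta(\xi(t;x_j))\bigr]_k=\partial_tG_j+t^k\mathcal T(c),$$

where the coefficient of $t^k$ is tame by Step 1. Similarly, (B.7) and (B.8) give

$$\mathcal LU_{ji}\equiv\bigl[Dp(\xi_j)Y_jW_{ji}Z_i-Y_jW_{ji}Z_i\,Dp(\xi_i)\bigr]_k .$$

The right side is tame and, by (4.2), agrees with $\partial_tU_{ji}$ through degree $k-1$. This proves (1).

For (2), use (B.5) twice, together with $S_jW_{ji}=W_{j+1,i+1}S_i$ and $[Y_iZ_i]_k=I$:

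$$U_{ji}(h)\equiv S_jW_{ji}Z_i(h)=W_{j+1,i+1}\,Y_i(h)Z_i(h)\equiv W_{j+1,i+1}.$$

**Step 5: assertion (3).** The series (B.4) solves $\partial_s\zeta=f(\zeta)$. Hence $\partial_sG_j$ is the truncation of $f(G_j)$ to degree $k-1$ in $s$ and degree $k$ in $t$. By (B.5),

$$r_j:=\bigl[f(G_j(h))\bigr]_{k-1}-\partial_sG_j(h)\equiv0,$$

where the displayed truncation is in $s$.

At $s=0$, both $\zeta_{j+1}$ and $G_j(h)$ equal $(x_{j+1},I,I)$, so $\Delta_j$ vanishes there. Substituting $G_j(h)=\zeta_{j+1}-\Delta_j$ in the definition of $r_j$ gives

$$\partial_s\Delta_j=Df\bigl(\zeta(\cdot\,;x_{j+1})\bigr)\Delta_j+r_j-f_2(\Delta_j)+O(s^k).$$

By (B.1), we obtain the exact identity

$$\Delta_j=\bigl[\mathcal G\bigl(\zeta_{j+1},\ r_j-f_2(\Delta_j)\bigr)\bigr]_k .$$

Both $r_j$ and $f_2(\Delta_j)=h^kf_2(\delta_j)$ carry a factor $h^k$. Dividing by $h^{k/2}$ yields

$$\delta=h^{k/2}F(c,\delta)$$

for a program $F$ within the bounds of Definition 4.2. Apply $\mathcal L$ to this identity:

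$$\mathcal L\delta=h^{k/2}\,DF(c,\delta)\,(\mathcal Lc,\ \mathcal L\delta)=DF(c,\delta)\,\bigl(h^{k/2}\mathcal Lc,\ \mathcal L\Delta\bigr).$$

By Steps 1 and 3, $\mathcal Lc$ and $\mathcal L\Delta$ are tame. The last expression therefore shows that $\mathcal L\delta$ is tame over $(c,\delta)$. Substituting this representation in the middle expression gives $\mathcal L\delta=h^{k/2}\mathcal T(c,\delta)$. ∎

### B.3. Proof of the improved decay rate

*Proof of Lemma 4.5.* Call an array with step index $j$ *fast* if it is tame over $c'$ after multiplication by $e^{\beta t_j}$. Variation of constants gives

$$\xi_j=[e^{sA_1}]_k\,x_j+Q_j,\qquad Q_j:=\Bigl[\int_0^se^{(s-s')A_1}B(\xi_j,\xi_j)\,ds'\Bigr]_k .$$

The array $Q_j$ is a quadratic form in $\xi_j$, and $\beta\le2\alpha$. Hence $Q_j$ is fast. Evaluating at $h$ gives $x_{j+1}=Sx_j+Q_j(h)$, so

$$x_j=S^jx+\sum_{l<j}S^{j-1-l}Q_l(h).$$

Since $\|S^j\|\le\kappa e^{-\beta t_j}$, the arrays $x_j$ and $\xi_j$ are fast. The following identities then show, in order, that $\hat Y_j$, $\hat Z_j$, and $\hat W_{ji}$ are fast:

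$$\hat Y_j=\Bigl[\int_0^se^{(s-s')A_1}B_{\xi_j}Y_j\,ds'\Bigr]_k,\qquad \hat Z_j=-\Bigl[\int_0^sZ_jB_{\xi_j}e^{-(s-s')A_1}ds'\Bigr]_k,$$

$$\hat W_{ji}=\sum_{l=i}^{j-1}S^{j-1-l}\,\hat Y_l(h)\,W_{li}.$$

By Step 1 of Appendix B.2, $\hat G_j$ is obtained from $\hat\zeta_j$ by a program that vanishes at zero. Applying (T4) separately for each $j$ shows that $\hat G_j$ is fast. Finally,

$$\hat U_{ji}=\bigl[\hat Y_jW_{ji}Z_i+e^{tA_1}\hat W_{ji}Z_i+e^{tA_1}S^{j-i}\hat Z_i\bigr]_k .$$

The first two terms contain a fast factor. For the third, write

$$e^{\beta t_j}S^{j-i}\hat Z_i=\bigl(e^{\beta(t_j-t_i)}S^{j-i}\bigr)\bigl(e^{\beta t_i}\hat Z_i\bigr).$$

The first factor is a constant matrix of norm at most $\kappa$, and the second is tame over $c'$. ∎

## Appendix C. Proof of the quadratic closure

*Proof of Proposition 4.7.* In this proof, dots denote $\mathcal L$, and $C$ depends only on $q$. We may assume that the depth equals $q\ge1$, allowing empty blocks. Since $u$ and $\dot u$ vanish at the origin, $F(u)=F_1v$ has no constant term.

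**A closed family.** Write the program as $v=\iota u+b(v,v)$, where $\iota$ is the inclusion of block $0$. For a vector $y$, let $\mathsf b(y):=2b(y,\cdot)$. This matrix is strictly block lower triangular, and its block row $i$ depends only on $y^0,\dots,y^{i-1}$. Thus

$$M:=(I-\mathsf b(v))^{-1},\qquad X:=M\,\mathsf b(\dot v)$$

are polynomial matrices, and $M-I$ and $X$ are strictly block lower triangular. The definitions and their derivatives give

$$M=I+\mathsf b(v)M,\qquad X=\mathsf b(\dot v)+\mathsf b(v)X,\qquad \dot M=XM,\qquad \dot X=X^2+M\,\mathsf b(\ddot v). \tag{C.1}$$

Differentiating the program gives

$$\dot v=\iota\dot u+\mathsf b(v)\dot v,\qquad \ddot v=\iota\ddot u+\mathsf b(v)\ddot v+\mathsf b(\dot v)\dot v. \tag{C.2}$$

One more derivative yields $(I-\mathsf b(v))\mathcal L\ddot v=\iota\mathcal L\ddot u+3\mathsf b(\dot v)\ddot v$, that is,

$$\mathcal L\ddot v=M\iota\,(E\ddot u+\eta F_1\ddot v)+3X\ddot v. \tag{C.3}$$

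**Ordering the coordinates.** Let $y_0:=(u,\dot u,\ddot u)$. For $i=1,\dots,q$ in turn, append the blocks

$$X^{i,i-1},\ M^{i,i-1},\ X^{i,i-2},\ M^{i,i-2},\ \dots,\ X^{i,0},\ M^{i,0},\ (v^i,\dot v^i,\ddot v^i).$$

Call the appended blocks $y_1,\dots,y_m$, where $m=q(q+2)$. All blocks vanish at $x=0$.

By (C.1), the blocks $X^{ij}$ and $M^{ij}$ depend only on rows before $i$. Their derivatives involve, in addition, only the blocks $X^{il}$ and $M^{il}$ with $j<l<i$, and $X^{ij}$ in the case of $\dot M^{ij}$. By the program and (C.2), the block $(v^i,\dot v^i,\ddot v^i)$ depends only on earlier rows. By (C.3), its derivative involves only earlier blocks, apart from a term with a factor $\eta$. All these expressions have degree at most two.

Writing $\dot y_i=-\alpha y_i+(\alpha y_i+\dot y_i)$, we obtain

$$\begin{aligned}
\dot x&=-\alpha x+\pi_x(u),\\
\dot y_0&=(E\oplus E\oplus E)\,y_0+\eta\,\pi_0'(y),\\
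\dot y_i&=-\alpha y_i+\pi_i(y_0,\dots,y_{i-1})+\eta\,\pi_i'(y)\qquad(1\le i\le m).
\end{aligned} \tag{C.4}$$

Here $\pi_x$ is linear. The maps $\pi_i$ and $\pi_i'$ have degree at most two and no constant terms. All coefficients are at most $\Gamma^C$. The total dimension is at most $n+3\nu_0+2\nu_0^2\le6\nu_0^2$, since $x$ being linear in $u$ forces $n\le\nu_0$.

On $\Omega$ we have $\|(x,y)\|\le\Gamma^C$. To see this, evaluate $v$, $M$, $\dot u$, $\dot v$, $\ddot u$, $\ddot v$, and $X$ in that order. Each requires boundedly many bilinear operations, by (C.1), (C.2), and the identities $\dot u=Eu+\eta F_1v$ and $\ddot u=E\dot u+\eta F_1\dot v$.

**Scaling.** Put $\epsilon:=\eta^{1/3^{m+1}}$, $\epsilon_0:=1$, and $\epsilon_i:=\epsilon^{3^i}$ for $i\ge1$. Consider the coordinates

$$\tilde w:=(\epsilon x,\ y_0,\ \epsilon_1y_1,\ \dots,\ \epsilon_my_m).$$

This change multiplies the coefficients in (C.4) as follows:

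- those of $\pi_x$ by $\epsilon$;
- those of $\pi_i$ by at most $\epsilon_i/\epsilon_{i-1}^2\le\epsilon^3$;
- those of $\pi_i'$, together with their factor $\eta$, by at most $\eta/\epsilon_m^2\le\epsilon^3$.

Hence $\tilde w$ satisfies an exact quadratic system $(A,\tilde H)$ with

$$A+A^\top\preceq(\Gamma^C\epsilon-2\alpha)I,\qquad \|\tilde H\|_F\le\Gamma^C\epsilon^3 .$$

Finally, set $\Phi:=\tilde w/\epsilon$. Its first block is $x$, its linear part is still $A$, and its quadratic part is $H=\epsilon\tilde H$. On $\Omega$ it is bounded by $\bar r:=\Gamma^C/\epsilon\ge1$. Therefore $\|H\|_F\,\bar r^{\,2}\le\Gamma^{3C}\epsilon^2$. Taking $C_q\ge\max\{3C,3^{m+1}\}$ completes the proof. ∎
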